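# Nearly Full Maximin Shares for Many Agents with Complementary Item Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximin share (MMS) under submodular preferences over complements (SPOC), a model introduced by Pyne, Viswanathan, Yang and Zick. For binary preferences over complementary pairs, they guarantee each agent about one third of her share. We show that this constant-factor loss disappears as the number $n$ of agents grows.

For large $n$, a randomized polynomial-time algorithm gives every binary agent with complements of size at most two a utility of at least $\lfloor(1-o(1))\mathrm{MMS}_i\rfloor$. If there are fewer than $\exp\lfloor n^{1/55}\rfloor$ items, every agent receives her exact 1-out-of-$(n+o(n))$ maximin share. No two agents need to be alike, and each item has one copy. Both statements fail for complements of size three.

We also go beyond binary marginal gains. For pairs and large $n$, and up to an additive term that depends on the value of one complement, we obtain the fraction $1-o(1)$ for gross substitutes over complements and $1-1/e-o(1)$ for monotone submodular functions over complements.

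## 1 Introduction

We consider fair allocation when some items are useful only together. In the SPOC model of Pyne et al. [PVYZ26], an agent groups items into disjoint bundles called complements. Her utility is a submodular function of the complements that she receives in full. When complements have at most $k$ items, the class is called $\mathrm{SPOC}_k$.

**Complementary pairs.** The basic case is $k=2$: a student needs a lecture together with its laboratory, or a job needs a machine together with a tool. Without complements, binary submodular agents can all receive their maximin shares [BV21]. With pairs, no positive fraction can be guaranteed, since an agent whose share is $1$ may have to receive nothing. Pyne et al. prove the guarantee $(\mathrm{MMS}_i-2)/(3+1/n)$, which loses both an additive term and a factor of three.

**Markets with many agents.** Applications such as course allocation involve many agents, who may all pair the items differently. More agents create more kinds of conflict, but each agent also claims a smaller part of the supply. Do complements still cost a constant fraction of the fair share in such a market? We show that the answer is no for pairs and yes for triples.

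### 1.1 Our contribution

Our main result (Theorem 3.2) concerns binary $\mathrm{SPOC}_2$ agents and sufficiently large $n$. We compute an allocation in which every agent receives at least
$$\big\lfloor(1-O(n^{-1/55}))\,\mathrm{MMS}_i\big\rfloor .$$
This holds for arbitrary matroids and any number of items.

The same allocation has an ordinal guarantee. Let $\mathrm{MMS}_i^d$ be the share that agent $i$ secures by dividing the items into $d$ bundles. For some $d=n+O(n^{54/55})$, she receives at least $\mathrm{MMS}^d_i$ whenever this share is below $\exp\lfloor n^{1/55}\rfloor$.

Both many agents and small complements are needed. For pairs and any $n\ge2$, a fraction $1/n$ of the share can be lost, however large the shares are (Proposition 2.1). For triples, six percent can be lost even as $n\to\infty$ (Theorem 3.1).

Pyne et al. ask how to move beyond binary marginal gains. Theorem 4.1 does so for the maximin share, with pairs and large $n$. Finally, for binary agents with pairs, Corollary 3.8 replaces their $(5,1)$-approximation of the Nash welfare by a $(1+O(\varepsilon),1)$-approximation when every valuation is shared by sufficiently many agents.

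**Table 1.** Maximin share results for large $n$. Here $\omega_i$ is the largest value of one complement.

| Valuation over complements | Size | Result |
|---|---|---|
| Binary submodular | $\le2$ | $\lfloor(1-o(1))\mathrm{MMS}_i\rfloor$ for all $i$ |
| Gross substitutes | $\le2$ | $(1-o(1))\mathrm{MMS}_i-3\sqrt{\mathrm{MMS}_i\,\omega_i\ln n}$ for all $i$ |
| Monotone submodular | $\le2$ | $(1-\frac1e-o(1))\mathrm{MMS}_i-3\sqrt{\mathrm{MMS}_i\,\omega_i\ln n}$ for all $i$ |
| Binary additive | $3$ | $0.94\,\mathrm{MMS}_i$ is impossible, even for large shares |

We have not optimized the exponents, and the required $n$ is very large. The allocation of Pyne et al. is also EF-X, which we do not claim for ours.

### 1.2 Related work

The closest work is [PVYZ26], whose bound is the best previous maximin share guarantee for SPOC agents that we know. The ordinal relaxation of the share goes back to Budish [Bud11].

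When all matroids have rank one, the problem is to find a rainbow matching. Munhá Correia, Pokrovskiy and Sudakov [MPS23] prove that, for large $n$, any $n$ matchings of size $n+20n^{15/16}$ have a full rainbow matching. This is the asymptotic form of the non-bipartite Aharoni–Berger conjecture. With a weaker error term, our ordinal guarantee extends it from one edge of each matching to a base of a matroid on each matching, for ranks below $\exp\lfloor n^{1/55}\rfloor$.

Chekuri, Vondrák and Zenklusen [CVZ11] round fractional matchings while approximately preserving linear functions, which covers utilities that are additive over pairs. Balasubramanian, Kalyanasundaram and Velauthapillai [BKV26] round bipartite matchings and intersections of two matroids with logarithmic loss per color. Our problem has a matroid constraint on top of a non-bipartite matching constraint.

We use several existing ideas.

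- Kahn and Kayll [KK97] use the matching polytope to extend Pippenger's covering theorem to large codegrees.
- Merging matchings along short alternating paths comes from [CVZ11], and the random reserve of items comes from [MPS23].
- Algorithm 2 adapts the scaling rule of Blikstad, Svensson, Vintan and Wajc [BSVW24] for online edge coloring.
- Lemma 3.4 counts flats by random contraction, following Karger [Kar98] and Quanrud [Qua24].
- Section 4 takes a union bound over gradients, in the spirit of Chatterjee and Dembo [CD16].

The main new step is Lemma 3.5. It settles the conflicts among pairs that many agents want, while preserving every agent's fractional claims with exponentially small lower tails.

## 2 Preliminaries

There are $n$ agents and a set $G$ of $m$ items. Agent $i$ has a list $\mathcal L_i$ of pairwise disjoint nonempty bundles, her *complements*. She also has a monotone submodular function $\varphi_i$ on $\mathcal L_i$ with $\varphi_i(\emptyset)=0$. Her valuation is
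$$v_i(S)=\varphi_i(\{C\in\mathcal L_i:C\subseteq S\}).$$
She is a $\mathrm{SPOC}_k$ agent if her complements have at most $k$ items. She is *binary* if $\varphi_i$ is the rank function of a matroid $M_i$. Lists are given explicitly, and each $\varphi_i$ by a value oracle.

An allocation $X=(X_1,\dots,X_n)$ consists of disjoint bundles. Leftover items can be assigned arbitrarily without harming our guarantees. We define
$$\mathrm{MMS}_i^d=\max_{(S_1,\dots,S_d)}\ \min_j v_i(S_j),\qquad \mathrm{MMS}_i=\mathrm{MMS}_i^n,$$
where the maximum is over partitions of $G$. For a binary agent, $\mathrm{MMS}^d_i$ is the largest $t$ such that $M_i$ has $d$ disjoint independent sets of size $t$. Matroid union finds these sets in polynomial time. We write maxUSW and maxNSW for the largest sum and the largest geometric mean of utilities.

**Requests.** A *request* is an agent together with one of her complements. We identify it with its set of items when no confusion arises. We write $E_i$ for a set of requests of agent $i$, and $E=\bigcup_iE_i$. For $\mathrm{SPOC}_2$ agents, we pad one-item requests with private dummy items, so that all requests are pairs.

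A *matching* is a set of pairwise disjoint requests, and the *matching polytope* is the convex hull of their indicator vectors. Each $E_i$ is a matching. For $x\in\mathbb R_+^E$ and $S\subseteq E$, let $x(S)=\sum_{e\in S}x_e$. The *load* of an item $g$ is $\sum_{e\ni g}x_e$. The *codegree* of two distinct items is $x(g,g')=\sum_{e\ni g,g'}x_e$.

**Matroid rounding.** Let $M$ be a matroid on $S$ with rank function $r$ and independent set polytope $P(M)$. For $W\in\mathbb R_+^S$, Edmonds' formula states that
$$\rho(W):=\max\{y(S):y\in P(M),\ y\le W\}=\min_{F\text{ flat}}\big(r(F)+W(S\setminus F)\big).\tag{1}$$
A maximizer can be found in polynomial time [Sch03].

A random set $I$ with marginals $y$ is *negatively correlated* if, for every set $T$,
$$\Pr[T\subseteq I]\le\prod_{e\in T}y_e\quad\text{and}\quad\Pr[T\cap I=\emptyset]\le\prod_{e\in T}(1-y_e).$$
For $y$ in the base polytope of a matroid, *swap rounding* samples a negatively correlated base with marginals $y$ in polynomial time [CVZ10]. Negatively correlated sets satisfy the Chernoff bounds. In particular, expanding $\prod_e(1+(\exp(c_e)-1)\mathbf 1[e\in I])$ gives
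$$\mathbb E\exp\Big(\sum_ec_e(\mathbf 1[e\in I]-y_e)\Big)\le\exp\Big(\sum_ey_ec_e^2\Big)\qquad(0\le c_e\le1).\tag{2}$$

Copies of the standard even-cycle obstruction to rainbow matchings show that pairs cause some loss for every $n\geq 2$.

**Proposition 2.1.** *For all $n\ge2$ and $T\ge1$, there is a binary $\mathrm{SPOC}_2$ instance in which all maximin shares equal $T$ and every allocation gives some agent at most $(1-1/n)T$.*

*Proof.* The items are the vertices of $T$ disjoint cycles of length $2n$. Agent $1$ lists the odd edges, and all other agents list the even edges. An agent's utility is the number of cycles in which she receives a listed edge. Every share equals $T$. A perfect matching of a cycle cannot mix odd and even edges, so each cycle serves at most $n-1$ agents. ∎

## 3 Maximin Share Allocations for Binary SPOC Agents

We first show that having many agents does not help enough when complements are triples.

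**Theorem 3.1.** *Let $n$ be even, let $T\ge100$, and let $nT$ be sufficiently large. There is a binary $\mathrm{SPOC}_3$ instance with $3nT$ items and additive utilities over complements in which all maximin shares equal $T$ and every allocation gives some agent less than $0.94T$. That agent also receives less than $\mathrm{MMS}_i^d$ for every $d\le1.05n$.*

*Proof.* Let $N=nT$ and $a=\lceil0.47N\rceil$. Take three independent uniformly random perfect matchings between two sets of $N$ vertices. Consider pairs of $a$-sets, one on each side, with no edge between them. Their expected number is
$$\binom{N-a}{a}^3\Big/\binom Na=2^{(1.59H_2(47/53)-H_2(0.47)+o(1))N},$$
where $H_2$ is the binary entropy. Since $H_2(47/53)<0.51$ and $H_2(0.47)>0.99$, some outcome has no such pair.

The items are the $3N$ edges of this multigraph. Half of the agents list the $N$ stars of the left side, and the others list the stars of the right side. Each listed star is worth $1$, so $\mathrm{MMS}^d_i=\lfloor N/d\rfloor$.

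The centers of the stars received in an allocation are distinct and nonadjacent. Hence one half of the agents receives fewer than $0.47N$ stars in total, and one of them receives less than $0.94T$. Finally, $\lfloor T/1.05\rfloor\ge0.94T$. ∎

### 3.1 Approximating the Maximin Share for $\mathrm{SPOC}_2$ Agents

**Theorem 3.2.** *Suppose that there are $n$ binary $\mathrm{SPOC}_2$ agents, where $n$ is at least a sufficiently large absolute constant. Let $\varepsilon=1/\lfloor n^{1/55}\rfloor$ and $d=\lceil(1+12\varepsilon)n\rceil$. In expected polynomial time, we can compute an allocation $X$ such that every agent $i$ satisfies*

1. *$v_i(X_i)\ge(1-e^{-1/\varepsilon})\,\mathrm{MMS}_i^d$, and hence $v_i(X_i)\ge\mathrm{MMS}^d_i$ whenever $\mathrm{MMS}^d_i<e^{1/\varepsilon}$;*
2. *$v_i(X_i)\ge\lfloor(1-13\varepsilon)\,\mathrm{MMS}_i\rfloor$.*

*The sum of the utilities is at least $\frac13\mathrm{maxUSW}$.*

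The algorithm serves the agents one at a time. Each agent receives a fractional offer and rounds it within her own matroid. The offer must therefore be good for exponentially many rank constraints at once. The following definition records the concentration that we need.

**Tracking.** From now on, $1/\varepsilon$ is a sufficiently large integer, and
$$\delta=\varepsilon^{55},\qquad\kappa=\varepsilon^{-18},\qquad\tau=\varepsilon^{11},\qquad\Gamma=2/\tau .$$
A random vector $x'\in\mathbb R_+^E$ *tracks $x$ with loss $\eta$* if
$$\mathbb E\,e^{-a\cdot x'}\le e^{-(1-\eta)a\cdot x}\qquad\text{for all $i$ and all }a\in[0,\kappa]^{E_i}.$$
Here $a$ is extended by zero outside $E_i$.

Losses add. Suppose that $x'$ tracks $x$ with loss $\eta$ and that, conditionally on the past, $x''$ tracks $x'$ with loss $\eta'$. Applying the definition to $a$ and then to $(1-\eta')a$ shows that $x''$ tracks $x$ with loss $\eta+\eta'$.

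**Offers.** An *offer procedure* visits agents $1,\dots,n$ in order. It shows agent $i$ a vector $(W_e)_{e\in E_i}$ and marks some of her requests as *blocked*. Let $\overline W$ be $W$ with the blocked coordinates set to zero. The agent chooses $0\le y\le\overline W$. She then draws a set $I_i\subseteq E_i$ that, conditionally on the past, is negatively correlated with marginals $y$.

**Lemma 3.3.** *Let $x$ lie in the matching polytope of a $\mathrm{SPOC}_2$ instance, with all $x_e\le\delta$. There is a randomized offer procedure, polynomial in the input size and $1/\varepsilon$, with the following properties, however the agents choose.*

- *(a) The requests in $I_1,\dots,I_n$ are pairwise disjoint.*
- *(b) $W$ tracks $x$ with loss $10\varepsilon$, and $W\le\varepsilon^{-14}x$.*
- *(c) Each request is blocked with probability at most $4e^{-1/\varepsilon^2}$.*

The next lemma turns tracking into rank. Its proof is in the appendix.

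**Lemma 3.4.** *Let $z$ lie in the base polytope of a matroid of rank $t\ge1$ on $S$. Let $h\ge1$ be an integer with $|S|\le e^{3/\varepsilon}h$. Suppose that a random $W\in\mathbb R^S_+$ satisfies $\mathbb E e^{-a\cdot W}\le e^{-(1+\varepsilon)a\cdot z}$ for all $a\in[0,\kappa]^S$. Then $\rho(W)\ge t-h+1$ with probability at least $1-e^{-1/\varepsilon^2}$.*

*Proof of Theorem 3.2.* For agent $i$, let $t=\mathrm{MMS}_i^d$, and let $E_i$ be the union of $d$ disjoint independent sets of size $t$. Restrict $M_i$ to $E_i$ and truncate it to rank $t$. The constant vector $z=1/d$ lies in the base polytope of this matroid. Agents with $t=0$ need nothing.

Set $x_e=1/n\le\delta$ on $E$. This is the average of the matchings $E_1,\dots,E_n$, so Lemma 3.3 applies. Agent $i$ chooses $y\le\overline W$ in her matroid polytope with total $\lfloor\rho(\overline W)\rfloor$. Swap rounding in the truncation to that rank gives her an independent set of exactly that size.

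Put $\beta=e^{-1/\varepsilon}$ and $h=\lfloor\beta t/2\rfloor+1$. Since $n\le(2/\varepsilon)^{55}$, we have
$$|E_i|=dt\le2dh/\beta\le e^{3/\varepsilon}h .$$
Also $(1-10\varepsilon)x\ge(1+\varepsilon)z$ on $E_i$. By Lemma 3.4, $\rho(W)\ge t-\lfloor\beta t/2\rfloor$ except with probability $e^{-1/\varepsilon^2}$.

Let $b$ be the number of her blocked requests. By (c) and Markov's inequality,
$$\Pr[b>\beta t/2]\le8d\,e^{1/\varepsilon-1/\varepsilon^2}.$$
If neither failure occurs, then $W\le1$ gives $\rho(\overline W)\ge t-\lfloor\beta t/2\rfloor-b$. The right side is an integer and is at least $(1-\beta)t$.

The failure probabilities sum to less than $1/2$ over all agents. We check the outcome and repeat if necessary. This proves part 1, whose second assertion follows from integrality.

For part 2, take $n$ disjoint independent sets of size $\mathrm{MMS}_i$ and add $d-n$ empty sets. While two sizes differ by at least two, the exchange property lets us move an element from the larger set to the smaller. Hence $t\ge\lfloor n\,\mathrm{MMS}_i/d\rfloor$. By part 1, the integer $v_i(X_i)$ is strictly greater than
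$$(1-\beta)\tfrac nd\,\mathrm{MMS}_i-1\ge(1-13\varepsilon)\mathrm{MMS}_i-1,$$
which proves part 2.

Finally, assign further complements of unallocated items as long as one increases an agent's utility. Consider the independent sets of a maxUSW allocation. At most $2\sum_iv_i(X_i)$ of their complements meet an allocated item. Each remaining complement is spanned by its owner's current set, so there are at most $\sum_iv_i(X_i)$ of those. ∎

### 3.2 Constructing the Offers

Call a pair $p=\{g,g'\}$ *popular* if its codegree $x(p)=x(g,g')$ exceeds $\tau$, and *rare* otherwise. A request is popular or rare according to its pair. We first choose disjoint popular pairs and merge each into one item, without deciding who receives it.

**Lemma 3.5.** *Let $x$ be as in Lemma 3.3. Algorithm 1 returns disjoint merged pairs and a vector $\hat x\le\Gamma x$ that tracks $x$ with loss $8\varepsilon$. Every request in the support of $\hat x$ is either a merged pair or consists of two unmerged items. Under $\hat x$, with each merged pair treated as one item:*

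- *all codegrees are at most $\varepsilon^7$;*
- *merged items have load at most $1-\varepsilon$;*
- *each original item is unmerged with load above $1-\varepsilon$ with probability at most $e^{-1/\varepsilon^2}$.*

A *block* is a popular pair or a single item. A *packing* is a set of disjoint blocks. A matching gives a packing if we keep its popular pairs and split each rare pair into two singletons. Let $\ell_g$ be the load of $g$ from rare requests.

Write $x$ as a convex combination of at most $|E|+1$ matchings, with coefficients $\lambda_j$. This takes polynomial time [Sch03]. Let $J$ be minimal with $2^J\ge(|E|+1)/\varepsilon$. Take $\lceil(1-2\varepsilon)\lambda_j2^J\rceil$ copies of the packing of the $j$th matching. This uses at most $(1-\varepsilon)2^J$ packings. Complete the list to $2^J$ packings with copies of the packing of all singletons.

Let $q_B$ be the fraction of this list that contains the block $B$, and abbreviate $q_{\{g\}}$ to $q_g$. For popular pairs $p$ and items $g$,
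$$q_p\ge(1-2\varepsilon)x(p)\ge1/\Gamma,\qquad q_g\ge(1-2\varepsilon)\ell_g+\varepsilon.\tag{3}$$

We merge the list randomly into one packing. A rare request can use two surviving singletons, but their survival may be strongly negatively correlated, even for every request of one agent. We therefore record the accumulated covariance $\Delta_{gg'}$ and compensate for it from a small random reserve. The reserve suffices because each item has bounded total covariance with the others.

**Algorithm 1: Merging Popular Pairs**

1. Set all $\Delta_{gg'}=0$.
2. For $w=2^{-J},2^{-J+1},\dots,1/2$, group the $1/w$ current packings into couples $(N,N')$. Set $L=\lceil\varepsilon^{-13}w^{-1/2}\rceil$. In each couple, the intersection graph of the blocks of $N\triangle N'$ consists of paths and cycles.
   - **Cut.** In each component with at least $L$ pairs, divide the pairs into consecutive runs of at least $L$ and fewer than $2L$ pairs. Independently delete one uniformly random pair of each run from its packing.
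   - **Choose.** For each resulting component $c$, draw an independent uniform sign $\sigma_c$. Keep its $N$-blocks if $\sigma_c=1$, and its $N'$-blocks otherwise. Together with $N\cap N'$, the kept blocks form the packing that replaces the couple.
   - **Record.** Let $s_c(B)$ be $1$ on the $N$-blocks of $c$, $-1$ on its $N'$-blocks, and $0$ elsewhere. For $g\ne g'$, add $w^2\sum_cs_c(g)s_c(g')$ to $\Delta_{gg'}$.
3. Let $R$ be the final packing. Put each item in a reserve $U$ independently with probability $\varepsilon$. Merge the pairs of $R$ that avoid $U$.
4. Return $\hat x=(1-4\varepsilon)x''$, where for a request $e$ with pair $p=\{g,g'\}$,
$$x''_e=\begin{cases}\dfrac{x_e}{q_p}\,\mathbf 1[p\in R,\ p\cap U=\emptyset]&\text{if $p$ is popular},\\[2mm]\dfrac{x_e}{q_gq_{g'}}\Big(\mathbf 1[\{g\},\{g'\}\in R]+\varepsilon^{-2}|\Delta_{gg'}|\,\mathbf 1[g,g'\in U]\Big)&\text{if $p$ is rare.}\end{cases}$$

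*Proof of Lemma 3.5.* After the cuts at level $w$, each component has at most $4L$ blocks. It has at most two singletons, because a singleton has degree at most one. Each block lies in at most one component per couple, and so in at most $1/(2w)$ components. Consequently,
$$\sum_{g'\ne g}|\Delta_{gg'}|\le\sum_w\frac{w^2}{2w}\le\frac12.\tag{4}$$

Let $z_B\in[0,1]$ be the fraction of current packings that contain $B$. Choosing changes $z_B$ by $w\sum_c\sigma_cs_c(B)$, and cutting does not affect singletons. Thus both $z_g$ and $z_gz_{g'}-\Delta_{gg'}$ are martingales, when choosing and recording are viewed as one step.

**Tracking during the merges.** Fix an agent $i$ and $a\in[0,\kappa]^{E_i}$. Define
$$\Phi=\sum_{e\in E_i\text{ popular}}a_ex_e\frac{z_p}{q_p}+\sum_{e\in E_i\text{ rare}}a_ex_e\frac{z_gz_{g'}-\Delta_{gg'}}{q_gq_{g'}},$$
where $p=\{g,g'\}$ is the pair of $e$. Initially $\Phi=a\cdot x$.

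For a popular $e\in E_i$, set $b_p=a_ex_e/q_p$. For a rare $e\in E_i$, set $b_g=b_{g'}=a_ex_e/(q_gq_{g'})$. All other $b_B$ are zero. These numbers are well defined because the requests of $E_i$ are disjoint. By (3),
$$b_B\le\kappa\delta\Gamma\le1,\qquad\sum_Bb_B\le\Gamma\,a\cdot x.$$

Condition on the past. The cuts at level $w$ decrease $\Phi$ by a sum $D$ of independent variables in $[0,1]$. Each occurrence of a pair is deleted with probability at most $1/L$, so $\mathbb ED\le\Gamma\,a\cdot x/L$. Hence
$$\mathbb Ee^D\le\exp(2\Gamma\,a\cdot x/L).$$

Now condition on the cuts too. Choosing and recording take $\Phi$ to a variable $\Phi'$ with mean $\Phi$. The recorded terms do not depend on the signs. Thus changing $\sigma_c$ changes $\Phi'$ by at most $d_c=2w\sum_{B\in c}b_B$. We have $d_c\le8wL\kappa\delta\Gamma$ and $\sum_cd_c\le\Gamma\,a\cdot x$. The exponential form of the bounded differences inequality gives
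$$\mathbb Ee^{\Phi-\Phi'}\le\exp\Big(\frac18\sum_cd_c^2\Big)\le\exp(wL\kappa\delta\Gamma^2\,a\cdot x).$$

Since $\sum_w\sqrt w<5/2$,
$$\sum_w\Big(\frac{2\Gamma}L+wL\kappa\delta\Gamma^2\Big)\le10\varepsilon^2+20\varepsilon^2\le\varepsilon.$$
The final value of $\Phi$ therefore satisfies $\mathbb Ee^{-\Phi}\le e^{-(1-\varepsilon)a\cdot x}$. This final value is at most $a\cdot x'$, where
$$x'_e=\frac{x_e}{q_p}\mathbf 1[p\in R]\quad\text{or}\quad x'_e=\frac{x_e}{q_gq_{g'}}\big(\mathbf 1[\{g\},\{g'\}\in R]+|\Delta_{gg'}|\big)$$
for popular or rare $e$, respectively. So $x'$ tracks $x$ with loss $\varepsilon$.

**Tracking through the reserve.** By (3) and (4), $x''_e\le\Gamma x_e$ for popular requests, and $x''_e\le\varepsilon^{-4}x_e\le\Gamma x_e$ for rare ones.

Condition on $R$ and $\Delta$. The variables $\xi_e=a_ex_e''$, for $e\in E_i$, depend on disjoint sets of items and are therefore independent. They satisfy $\xi_e\le\kappa\delta\Gamma\le\varepsilon$ and $\mathbb E\xi_e\ge(1-2\varepsilon)a_ex'_e$. Since $e^{-\xi}\le1-(1-\varepsilon)\xi$ on $[0,\varepsilon]$, the vector $x''$ tracks $x'$ with loss $3\varepsilon$. The final scaling brings the total loss to $8\varepsilon$.

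**Support and codegrees.** A popular request of positive weight is a merged pair. A rare request of positive weight consists of two singletons of $R$ or two items of $U$, and neither kind of item is merged. Its codegree is at most $\varepsilon^{-4}\tau=\varepsilon^7$.

**Loads.** By (3), a merged item has load at most $(1-4\varepsilon)/(1-2\varepsilon)\le1-2\varepsilon$.

Fix an original item $g$. Let $\theta_{g'}=x(g,g')/q_{g'}$ when $\{g,g'\}$ is rare, and $\theta_{g'}=0$ otherwise. Then $\theta_{g'}\le\tau/\varepsilon$ and $\sum\theta_{g'}\le1/\varepsilon$, so $\sum\theta_{g'}^2\le\varepsilon^9$.

The martingale $\Psi=\sum_{g'}\theta_{g'}z_{g'}$ starts at $\ell_g$. Its increment at level $w$ is a linear combination of the signs. Since a component has at most two singletons, the squared coefficients sum to at most
$$2w^2\cdot\frac1{2w}\sum_{g'}\theta_{g'}^2\le w\varepsilon^9 .$$
Applying Hoeffding's lemma at each level shows that the final value of $\Psi$ exceeds $\ell_g+\varepsilon$ with probability at most $\exp(-\varepsilon^{-7}/2)\le e^{-1/\varepsilon^2}$. Outside this event, if $g$ is unmerged, then (3) and (4) bound its load by
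$$(1-4\varepsilon)\Big(\frac{\ell_g+\varepsilon}{q_g}+\tau\varepsilon^{-4}\Big)\le\frac{1-4\varepsilon}{1-2\varepsilon}+\varepsilon^7\le1-\varepsilon.\qquad∎$$

Once codegrees are small, we can serve the agents in order. We scale up the weight of each surviving request to compensate for the risk it has taken.

**Algorithm 2: Sequential Offers for a Vector $x$**

1. Set $F_g=1$ for every item. At all times, let $Z_g=\mathbf 1[g\text{ is unassigned}]/F_g$ and $Z_e=\prod_{g\in e}Z_g$. Call $g$ *frozen* if $F_g<\varepsilon/2$.
2. For $i=1,\dots,n$:
   - For $e\in E_i$, let $W_e$ be $x_eZ_e$ rounded down to $\lceil\log_2(1/\varepsilon)\rceil+1$ significant bits. Block $e$ if it contains a frozen item.
   - Receive the agent's $y$ and $I_i$, and assign to her the items of $I_i$.
   - For every $e\in E_i$ and $g\in e$, replace $F_g$ by $F_g(1-y_e)$.

The rounding keeps bit lengths polynomial and ensures $W_e\ge(1-\varepsilon)x_eZ_e$.

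**Lemma 3.6.** *Suppose that requests have one or two items and that each $E_i$ is a matching. Suppose also that $x$ has coordinates at most $\varepsilon^{43}$, codegrees at most $\varepsilon^7$, and loads at most $1-\varepsilon$. In Algorithm 2, $W$ tracks $x$ with loss $2\varepsilon$, and $W\le16\varepsilon^{-2}x$. Each item becomes frozen with probability at most $e^{-1/\varepsilon^2}$.*

The proof of Lemma 3.6 is in the appendix.

*Proof of Lemma 3.3.* Run Algorithm 1, and set $W_e=0$ outside the support of $\hat x$. If a request in the support contains an item of load above $1-\varepsilon$, block it and set $W_e=\hat x_e$. Run Algorithm 2 on the remaining requests with weights $\hat x$, treating merged pairs as items. Lemma 3.6 applies because $\Gamma\delta\le\varepsilon^{43}$.

Algorithm 2 offers weight zero on any request with an assigned item, which gives (a). Conditionally on Algorithm 1, $W$ tracks $\hat x$ with loss $2\varepsilon$. Also $16\varepsilon^{-2}\Gamma\le\varepsilon^{-14}$, which gives (b). A request has at most two items, and each can block it by being overloaded or frozen. This gives (c). ∎

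### 3.3 Approximating the Nash Welfare When Valuations Repeat

For binary $\mathrm{SPOC}_2$ agents, take $E_i=\mathcal L_i$. Let $\mathcal P$ consist of the vectors in the matching polytope whose restriction to each $E_i$ lies in $P(M_i)$. Every allocation gives a point of $\mathcal P$ with $x(E_i)=v_i(X_i)$, by choosing a maximum independent set of complements in each bundle.

**Theorem 3.7.** *Consider binary $\mathrm{SPOC}_2$ agents. Let $1/\varepsilon$ be a sufficiently large integer with $m,n\le e^{1/\varepsilon}$. Given $x\in\mathcal P$ with all $x_e\le\varepsilon^{55}$, we can compute in expected polynomial time an allocation with $v_i(X_i)\ge\lfloor(1-11\varepsilon)x(E_i)\rfloor$ for all $i$.*

*Proof.* Let $t=\lfloor(1-11\varepsilon)x(E_i)\rfloor$, and suppose that $t\ge1$. On $E_i$, the vector $z=tx/x(E_i)$ lies in the base polytope of $M_i$ truncated to rank $t$. It satisfies $(1-10\varepsilon)x\ge(1+\varepsilon)z$.

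Apply Lemma 3.3, and then Lemma 3.4 with $h=1$. With probability at least $1-5mn\,e^{-1/\varepsilon^2}\ge1/2$, no request is blocked and every agent has $\rho(W)=t$. Each agent then obtains a base of her truncated matroid by swap rounding. ∎

**Corollary 3.8.** *Let the agents and $\varepsilon$ be as in Theorem 3.7. Suppose that the agents are divided into groups of at least $\varepsilon^{-55}$ identical agents. In expected polynomial time, we can compute an allocation with*
$$\Big(\prod_i(v_i(X_i)+1)\Big)^{1/n}\ge(1-12\varepsilon)\,\mathrm{maxNSW}.$$

*Proof.* The polytope $\mathcal P$ has a polynomial-time separation oracle [Sch03]. Maximize the concave function $(\prod_ix(E_i))^{1/n}$ over it to within a factor $1-\varepsilon$. Averaging within each group preserves feasibility and does not decrease this function. A group's requests for one complement have total weight at most $1$, so now all $x_e\le\varepsilon^{55}$. Apply Theorem 3.7. ∎

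## 4 Computing Fair Allocations Beyond Binary Marginal Gains

The offer procedure does not use the agents' valuations, so it also applies to non-binary agents. Let $\omega_i=\max_{C\in\mathcal L_i}\varphi_i(\{C\})$. Set $\alpha_i=1$ if $\varphi_i$ is known to be a gross substitutes function, and $\alpha_i=1-1/e$ otherwise. Gross substitutes include all additive and weighted matroid rank functions.

**Theorem 4.1.** *Suppose that there are $n$ $\mathrm{SPOC}_2$ agents, where $n$ is at least a sufficiently large absolute constant. Let $\varepsilon=1/\lfloor n^{1/55}\rfloor$. A polynomial-time algorithm finds, with probability at least $1-3/n$, an allocation in which every agent satisfies*
$$v_i(X_i)\ge(\alpha_i-13\varepsilon)\,\mathrm{MMS}_i-3\sqrt{\mathrm{MMS}_i\,\omega_i\ln n}.$$

Let $\varphi^{(s)}(S)$ be the maximum of $\sum_{j=1}^s\varphi(S_j)$ over partitions of $S$ into $s$ parts. We use the following facts about a gross substitutes function $\varphi$ [Mur03, PL17].

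- The function $\varphi^{(s)}$ is also gross substitutes, and hence submodular.
- For prices $\pi$, a *demanded set*, meaning a maximizer of $\varphi(S)-\pi(S)$, can be found greedily.
- After padding with dummy elements to a common size, the demanded sets are the bases of a matroid.

*Proof.* Apply Lemma 3.3 with $E_i=\mathcal L_i$ and $x_e=1/n$. Fix an agent and omit her index. Let $V=\mathrm{MMS}_i$. We may assume that $V>0$ and scale so that $\omega=1$.

**The agent's choice.** A general submodular agent takes each request independently with probability $\overline W_e$. For her, set $s=1$.

A gross substitutes agent computes a distribution over sets that maximizes expected value subject to having marginals at most $\overline W$. Demand queries separate the dual of this linear program, so it is solvable in polynomial time. By complementary slackness, the distribution is supported on sets demanded at some prices $\pi\ge0$. She applies swap rounding to the padded demanded sets and discards the dummy elements. For her, set $s=\varepsilon^{-2}$.

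On demanded sets, $\varphi(S)=u+\pi(S)$ for a constant $u\ge0$. Swap rounding therefore preserves the expected value. Moreover, every element of a demanded set has price at most $1$.

Let $\mu$ be the expected value of the agent's set $I$, conditionally on the past. In both cases,
$$\Pr[\varphi(I)\le(1-\gamma)\mu]\le e^{-\gamma^2\mu/2}\qquad(0\le\gamma\le1).\tag{5}$$
For independent rounding this is the submodular lower tail bound [Von10]. For gross substitutes it is the Chernoff bound applied to $u+\pi(I)$.

Let $R(y)$ be a random set with independent coordinates and marginals $y$. In both cases we also have
$$\mu\ge\tfrac1s\,\mathbb E\,\varphi^{(s)}(R(s\overline W)).\tag{6}$$
For $s=1$ this is an equality. Otherwise, split $R(s\overline W)$ optimally into $s$ parts and choose one uniformly. The result is feasible for her linear program. Note that $sW\le1$ by Lemma 3.3(b).

**A function with bounded marginals.** Let $D_1,\dots,D_n\subseteq\mathcal L_i$ be disjoint sets of value at least $V$. Order each $D_j$, and give its elements their successive marginal values as weights $w_e$. Scale these down so that $w(D_j)=V$, and discard elements of weight zero. Then $w_e\le1$, and submodularity gives $w(T)\le\varphi(T)$ for $T\subseteq D_j$.

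On $\bigcup_jD_j$, define
$$h(S)=\min_{T\subseteq S}\big(\varphi^{(s)}(T)+w(S\setminus T)\big).$$
This is the rank function of the polymatroid of $\varphi^{(s)}$ intersected with the box $[0,w]$. It is monotone and submodular, it is at most $\varphi^{(s)}$, and the marginals of $e$ are at most $w_e$. On a union of $j\le s$ of the sets $D_1,\dots,D_n$, its value is $jV$. Let $H(y)=\mathbb Eh(R(y))$.

Let $\xi$ be the constant vector $(1-10\varepsilon)s/n$. For a submodular function, sampling the elements of a set independently with probability $\lambda$ is at least as good in expectation as taking the whole set with probability $\lambda$ [FMV11]. Applying this to each $D_j$ in turn gives
$$H(\xi)\ge V\,\mathbb E\min(Y,s),\qquad Y\sim\mathrm{Bin}\big(n,(1-10\varepsilon)s/n\big).$$
For $s=1$, the expectation is at least $1-1/e-10\varepsilon$. For $s=\varepsilon^{-2}$, it is at least $\mathbb EY-\sqrt{\operatorname{Var}Y}\ge(1-11\varepsilon)s$. Thus
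$$H(\xi)/s\ge(\alpha-11\varepsilon)V.\tag{7}$$

**Replacing $\xi$ by the offer.** For $c\ge0$, let class $c$ consist of the elements with $2^{-c-1}<w_e\le2^{-c}$. Let $N_c$ be the number of elements in classes $0,\dots,c$. Then
$$\sum_c2^{-c}N_c\le4\sum_ew_e=4nV.$$

For a subset $S$ of classes $0,\dots,c$, consider the point that equals $\mathbf 1_S$ on those classes and $\xi$ on all later classes. Let $a^{c,S}$ be the gradient of $H$ at this point, restricted to class $c$. This vector is deterministic, and its entries lie in $[0,2^{-c}]$.

Apply tracking to $\kappa2^ca^{c,S}$. By Markov's inequality,
$$a^{c,S}\cdot\big((1-10\varepsilon)x-W\big)\le\frac{2^{-c}}\kappa\Big(|S|\ln n+\frac{N_c}n+c+1+2\ln n\Big)\tag{8}$$
fails with probability at most $n^{-|S|-2}e^{-N_c/n-c-1}$. Since $\sum_Sn^{-|S|}\le e^{N_c/n}$, all the inequalities (8) hold together with probability at least $1-n^{-2}$.

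Move from $\xi$ to $sW$ along line segments, changing class $0$ first, then class $1$, and so on. While class $c$ changes, multilinearity shows that the gradient on this class is an average of the vectors $a^{c,S}$. In this average, $S$ is sampled from the current point, so $\mathbb E|S|\le s\varepsilon^{-14}N_c/n$. Integrating (8) and summing over $c$ gives
$$\frac{H(\xi)-H(sW)}s\le\frac{4V(\varepsilon^{-16}\ln n+1)+4+4\ln n}{\kappa}\le\varepsilon(V+1).\tag{9}$$

**Blocked requests and the final bound.** The expected total $w$-weight of blocked requests is at most $4nVe^{-1/\varepsilon^2}$. Hence this weight is at most $\varepsilon V$ with probability at least $1-n^{-2}$. In that case, replacing $W$ by $\overline W$ decreases $H(sW)/s$ by at most $\varepsilon V$. Combining this with (6), (7) and (9) gives
$$\mu\ge\mu_0:=(\alpha-13\varepsilon)V-\varepsilon.$$

If $V\le9\ln n$, the claimed guarantee is trivial. Otherwise $4\ln n\le\mu_0\le V$. Taking $\gamma=2\sqrt{\ln n/\mu_0}$ in (5) shows that, except with probability $n^{-2}$,
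$$\varphi(I)\ge\mu_0-2\sqrt{\mu_0\ln n}\ge(\alpha-13\varepsilon)V-3\sqrt{V\ln n}.$$
A union bound over the three failure events of each agent completes the proof. ∎

## 5 Conclusions and Future Work

For binary SPOC agents, complementary pairs cost only a vanishing fraction of the maximin share as the number of agents grows, apart from rounding down. Triples can cost a constant fraction. For pairs, the conclusion extends to gross substitutes when single complements are small enough relative to the share.

Three questions remain. First, we do not know whether the exact 1-out-of-$(n+o(n))$ guarantee holds for arbitrarily large shares, where our bound loses a fraction $\exp(-\lfloor n^{1/55}\rfloor)$. Second, the right relative loss for binary agents with pairs lies between $1/n$ and $O(n^{-1/55})$. Third, it would be useful to combine our guarantee with EF-X.

## References

- [BKV26] S. Balasubramanian, B. Kalyanasundaram, M. Velauthapillai. Achieving fairness with hard constraints in scheduling, matching, and matroid intersection. arXiv:2612.47190.
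- [BSVW24] J. Blikstad, O. Svensson, R. Vintan, D. Wajc. Online edge coloring is (nearly) as easy as offline. STOC 2024.
- [Bud11] E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. J. Political Economy, 2011.
- [BV21] S. Barman, P. Verma. Existence and computation of maximin fair allocations under matroid-rank valuations. AAMAS 2021.
- [CD16] S. Chatterjee, A. Dembo. Nonlinear large deviations. Adv. Math., 2016.
- [CVZ10] C. Chekuri, J. Vondrák, R. Zenklusen. Dependent randomized rounding via exchange properties of combinatorial structures. FOCS 2010.
- [CVZ11] C. Chekuri, J. Vondrák, R. Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. SODA 2011.
- [FMV11] U. Feige, V. Mirrokni, J. Vondrák. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
- [Kar98] D. Karger. Random sampling and greedy sparsification for matroid optimization problems. Math. Program., 1998.
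- [KK97] J. Kahn, P. M. Kayll. Fractional v. integral covers in hypergraphs of bounded edge size. J. Combin. Theory Ser. A, 1997.
- [MPS23] D. Munhá Correia, A. Pokrovskiy, B. Sudakov. Short proofs of rainbow matching results. IMRN, 2023. arXiv:2108.07734.
- [Mur03] K. Murota. *Discrete Convex Analysis*. SIAM, 2003.
- [PL17] R. Paes Leme. Gross substitutability: An algorithmic survey. Games Econ. Behav., 2017.
- [PVYZ26] S. Pyne, V. Viswanathan, W. Yang, Y. Zick. Fair allocation with dichotomous preferences over item complements. arXiv:2610.15801.
- [Qua24] K. Quanrud. Quotient sparsification for submodular functions. SODA 2024.
- [Sch03] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
- [Von10] J. Vondrák. A note on concentration of submodular functions. arXiv:1005.2791.

## A Missing Proofs from Section 3

*Proof of Lemma 3.4.* Let $\Lambda=e^{3/\varepsilon}$. For an integer $s\ge h$, the number of subsets of $S$ with at most $s$ elements is
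$$N_s\le\Lambda^s(1+1/\Lambda)^{|S|}\le(e\Lambda)^s.$$
We claim that at most $N_s^2$ flats $F$ satisfy $z(S\setminus F)\le s$.

If $t\le s$, every flat is spanned by at most $s$ elements, and the claim follows. Otherwise, grow an independent set $I$ from the empty set to size $t-s$. At each step, add an element outside the span of $I$, with probability proportional to $z$.

When $|I|=t-j$, the elements outside the span have $z$-weight at least $j$. The next element therefore lies outside a given such flat $F$ with probability at most $s/j$. Hence
$$\Pr[I\subseteq F]\ge\prod_{j=s+1}^t\Big(1-\frac sj\Big)=\binom ts^{-1}\ge\frac1{N_s}.$$
A flat containing the final $I$ is spanned by $I$ and at most $s$ more elements. So each outcome lies in at most $N_s$ flats, which proves the claim.

Suppose that $\rho(W)<t-h+1$. By (1), some flat $F$, with complement $Q=S\setminus F$, satisfies $r(F)+W(Q)<t-h+1$. Thus $r(F)\le t-h$ and $W(Q)<t-r(F)\le z(Q)$. In particular, $z(Q)\ge h$.

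For a fixed $Q$, the hypothesis with $a=\kappa\mathbf 1_Q$ and Markov's inequality give
$$\Pr[W(Q)\le z(Q)]\le e^{-\varepsilon\kappa z(Q)}.$$
Group the flats by $s=\lceil z(Q)\rceil$, and note that $z(Q)\ge s/2$. The failure probability is at most
$$\sum_{s\ge h}(e\Lambda)^{2s}e^{-\varepsilon\kappa s/2}\le e^{-1/\varepsilon^2}.\qquad∎$$

*Proof of Lemma 3.6.* Put $K=4/\varepsilon$ and $\delta'=\varepsilon^{43}$. We first check by induction that $F_g\ge1/K$. While this holds, $y_e\le K^2x_e\le1/2$. A value $F_g$ changes only when it is at least $\varepsilon/2$, so it stays at least $\varepsilon/4$. In particular, $Z_g\le K$ and $W\le K^2x$.

**Tracking.** Fix $i$ and $a\in[0,\kappa]^{E_i}$, and let $\Phi=\sum_{e\in E_i}a_ex_eZ_e$. Consider the turn of an agent $j<i$, conditionally on the past and on her vector $y$. Primes denote values after the turn. For $e\in E_i$, put
$$X_e=\sum_{f\in E_j}|e\cap f|\,\mathbf 1[f\in I_j],\qquad Y_e=\sum_{f\in E_j}|e\cap f|\,y_f\le2K^2\delta'\le1.$$
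If $X_e=0$, then $Z_e'\ge Z_e(1+Y_e)$. If $X_e\ge1$, then $Z'_e=0$. In both cases,
$$Z'_e\ge Z_e(1+Y_e)(1-X_e)=Z_e\big(1-Y_e^2-(1+Y_e)(X_e-Y_e)\big).$$
It follows that
$$\Phi-\Phi'\le\sum_{e\in E_i}a_ex_eZ_eY_e^2+\sum_{f\in E_j}c_f\big(\mathbf 1[f\in I_j]-y_f\big),$$
where $c_f=\sum_{e\in E_i}|e\cap f|\,a_ex_eZ_e(1+Y_e)$.

Since $E_i$ is a matching, $c_f\le4\kappa\delta'K^2\le1$. Also $\sum_fy_fc_f\le2K^2\sum_ea_ex_eY_e$. By (2),
$$\mathbb Ee^{\Phi-\Phi'}\le\exp\Big(10\kappa\delta'K^4\sum_{e\in E_i}a_ex_eY_e\Big).$$
We have the deterministic bound $Y_e\le K^2\sum_{f\in E_j}|e\cap f|x_f$. Since loads are at most $1$, these bounds sum to at most $2K^2$ over all turns. At the start of turn $i$, therefore,
$$\mathbb Ee^{-\Phi}\le\exp\big(-(1-20\kappa\delta'K^6)\,a\cdot x\big)\le e^{-(1-\varepsilon)a\cdot x}.$$
Rounding the offers adds a loss of at most $\varepsilon$.

**Freezing.** Let $p=4\varepsilon^{-3}$. Take a set $A$ of at most $p$ items, and evaluate $Z_g$ at a deterministic time $t_g$ for each $g\in A$. We claim that
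$$\mathbb E\prod_{g\in A}Z_g(t_g)\le\exp(p^2K^2\varepsilon^7).\tag{10}$$

In turn $j$, let $A'\subseteq A$ be the items whose evaluation time is after this turn. The running product is multiplied by
$$\prod_{f\in E_j:\,f\cap A'\ne\emptyset}\frac{\mathbf 1[f\notin I_j]}{(1-y_f)^{|f\cap A'|}}.$$
By negative correlation, the conditional expectation of this factor is at most
$$\prod_{f\in E_j:\,|f\cap A'|=2}(1-y_f)^{-1}\le\exp\Big(2K^2\sum_{f\in E_j:\,|f\cap A|=2}x_f\Big).$$
Over all turns, the last sums total at most $\binom p2\varepsilon^7$. This proves (10).

Now fix an item $g$. For a request $e=\{g,g'\}$, let $D_e$ be the value of $Z_{g'}$ at the start of its owner's turn. For $e=\{g\}$, let $D_e=1$. In that turn, $F_g$ decreases by $F_gy_e\le x_eD_e$. So $g$ can freeze only if
$$\Sigma:=\sum_{e\ni g}x_eD_e>1-\varepsilon/2.$$

Expand $\Sigma^p$ as a sum over sequences $e_1,\dots,e_p$. If the second item of $e_l$ has already occurred in the sequence, bound $D_{e_l}$ by $K$. Given the earlier terms, such choices of $e_l$ have total $x$-weight at most $p\varepsilon^7$. Apply (10) to the remaining factors, which involve distinct items. This gives
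$$\mathbb E\Sigma^p\le\exp(p^2K^2\varepsilon^7)\,(1-\varepsilon+pK\varepsilon^7)^p.$$
Since $pK^2\varepsilon^7=64\varepsilon^2$, Markov's inequality yields
$$\Pr[\Sigma>1-\varepsilon/2]\le\big(1-\varepsilon/2+O(\varepsilon^2)\big)^p\le e^{-\varepsilon p/4}=e^{-1/\varepsilon^2}.\qquad∎$$
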